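# A Short Proof of Noll's Stability Theorem for Fenchel Duality

Claude

*Autonomous unpublished manuscript*

Noll's stability theorem concerns Fenchel duality for convex operators with values in an order-complete normed space with a closed normal cone, when the difference of the domains is absorbing. We give a short, self-contained proof under each of its four topological hypotheses. The three Banach space cases (analytic, CS-closed, weakly $\mathscr K$-analytic) all come down to one elementary category lemma for linear functionals.

## 1. Introduction

The aim of this note is to give a direct proof of the main result of Noll [11, Theorem 5], restated in full as Theorem 5 below. If the difference of the domains is absorbing, the Hahn–Banach Theorem yields a linear solution of the Fenchel dual problem. The task is to show that this solution is continuous under any one of four conditions (1)–(4).

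In [11] only case (1) is argued on the spot. Cases (2), (3), and (4) are referred to separate sandwich theorems in [8], [10], and [9], respectively. None of these is used here. We rely instead on the fact that a linear functional on a Banach space is continuous if it is bounded above on a residual part of a ball. In cases (2) and (4) this applies in the given space. In case (3), where the space may be nonseparable and the sets need not be Borel, we apply it in $l^\infty$. The point is that convex series map an *open ball* of $l^\infty$ continuously into a CS-closed set, even when that set has no interior.

The ingredients are classical, and our contribution is the short route through them. The algebraic step goes back to Zowe [15] (see also [3]), and the reduction to scalar functionals is the one in [11]. Lemma 2 is an argument of Banach–Piccard type, known for convex functions from Mehdi [7] (see [2]). Lemma 3 follows the usual proof of Nikodym's theorem on the Souslin operation (see [6]). The iteration in Proposition 4 is Banach's open mapping argument, in the form given by Jameson [5]; open mapping arguments in Fenchel duality are familiar from [1, 14]. Testing a functional along parametrized series is a standard device in automatic continuity (cf. [4]). The papers [8–10] contain more than is needed for Theorem 5. We have not compared their proofs with ours in detail, and claim no priority for individual steps.

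Sections 2–4 contain the whole proof. Section 5 treats bifunctional and Lagrange duality in Banach spaces, for CS-closed or weakly $\mathscr K$-analytic epigraphs.

## 2. Fenchel Duality

All spaces are real. Throughout, $E$ and $F$ are normed spaces, $F$ is ordered by a closed convex normal cone $F_+$, and every nonempty subset of $F$ that is bounded below has an infimum. We use two textbook facts about $F$.

* Every sublinear map from a vector space into $F$ dominates a linear map (Hahn–Banach–Kantorovich).
* Every $g\in F'$ is a difference of positive elements of $F'$ (Krein; see [13, V.3]). By uniform boundedness, a linear map $f$ from a normed space into $F$ is therefore continuous if $g\circ f$ is continuous for all positive $g\in F'$.

Let $\phi:E\to F\cup\{\infty\}$ be convex and $\psi:E\to F\cup\{-\infty\}$ concave, and write $D(\phi)$, $D(\psi)$ for the sets where they are finite. The problem $(\mathrm P)_F$ is to minimize $\phi-\psi$ over $D(\phi)\cap D(\psi)$, and $v_F$ denotes the infimum. For linear $f:E\to F$ put

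$$\phi^*(f)=\sup_{x\in D(\phi)}\,(f(x)-\phi(x)),\qquad \psi^*(f)=\inf_{y\in D(\psi)}\,(f(y)-\psi(y)).$$

The dual objective is $\psi^*(f)-\phi^*(f)$, read as $-\infty$ if either term is infinite. Taking $x=y$ gives

$$\psi^*(f)-\phi^*(f)\le v_F. \tag{2.1}$$

The problem is *algebraically stable* if equality holds for some linear $f$, and *topologically stable* if it holds for some continuous linear $f$.

We call a set $S$ *absorbing* if each vector lies in $\lambda S$ for some $\lambda>0$. In particular, $0\in S$.

**Lemma 1.** *Let $Y$ be a vector space and $K\subseteq Y\times F$ a convex set whose projection onto $Y$ is absorbing. Suppose that $(0,u)\in K$ implies $u\ge0$. Then there is a linear $f:Y\to F$ with $f(y)\le u$ for all $(y,u)\in K$.*

*Proof.* The cone $Q=\bigcup_{\lambda>0}\lambda K$ is closed under addition, and each fibre $Q_y=\{u:(y,u)\in Q\}$ is nonempty. Since $Q_y+Q_{-y}\subseteq Q_0\subseteq F_+$, each fibre is bounded below. Thus $p(y)=\inf Q_y$ defines a sublinear map. Take a linear $f\le p$. ∎

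## 3. Continuity of Linear Functionals

A set $A$ is *residual in* an open set $V$ if $V\setminus A$ is meagre. Topological terms refer to the norm unless qualified by "weakly."

**Lemma 2.** *A linear functional $L$ on a Banach space is continuous if it is bounded above on a set that is residual in some open ball. In particular, $L$ is continuous if it has a real-valued Borel majorant on some open ball.*

*Proof.* Let $L\le m$ on $B(c,2r)\setminus N$, with $N$ meagre. Given $x\in B(c,r)$, Baire's theorem provides $u$ with $\|u\|<r$ outside the meagre set $(N-x)\cup(x-N)$. Then

$$L(x)=\tfrac12L(x+u)+\tfrac12L(x-u)\le m.$$

So $L$ is bounded above on a ball, hence continuous.

If $a$ is a Borel majorant on a ball, some set $\{a\le m\}$ is nonmeagre. Being Borel, it differs from an open set by a meagre set, so it is residual in some ball. ∎

A set $A$ in a Banach space is *weakly $\mathscr K$-analytic* if $A=\bigcup_{\sigma\in\mathbb N^{\mathbb N}}K(\sigma)$, where the sets $K(\sigma)$ are weakly compact and $K$ is upper semicontinuous for the weak topology. We need only the basic permanence properties [6, 12]. The class contains the $\sigma$-compact sets, and is stable under finite products, weakly continuous images, and intersection with weakly closed sets. In separable Banach spaces it contains the analytic sets (the continuous images of Polish spaces). Finite products and relatively Borel subsets of analytic sets are analytic.

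The next lemma is standard. We prove it so that no regularity theorem of descriptive set theory has to be quoted.

**Lemma 3.** *A nonmeagre weakly $\mathscr K$-analytic subset $A$ of a Banach space is residual in some open ball.*

*Proof.* For a finite sequence $s$, let $A_s$ be the union of the $K(\sigma)$ with $\sigma$ extending $s$. Thus $A_\emptyset=A$ and $A_s=\bigcup_kA_{sk}$. A point outside $K(\sigma)$ is separated from it by disjoint weakly open sets, and the one containing $K(\sigma)$ contains some $A_{\sigma|n}$. Hence

$$\bigcap_n\overline{A_{\sigma|n}}\subseteq K(\sigma)\subseteq A. \tag{3.1}$$

Call $S$ *thick* in an open set $V$ if $S\cap V'$ is nonmeagre for every nonempty open $V'\subseteq V$. Every nonmeagre $S$ is thick in some nonempty open set. Otherwise, a maximal disjoint family of open sets $V_i$ with $S\cap V_i$ meagre has dense union. Write $S\cap V_i=\bigcup_nN_{i,n}$ with $N_{i,n}$ nowhere dense. Then each $\bigcup_iN_{i,n}$ is nowhere dense, and $S$ is meagre.

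Let $U_s$ be the union of the open sets in which $A_s$ is thick. Then $U_\emptyset\ne\emptyset$ and $U_s\subseteq\overline{A_s}$. If $V\subseteq U_s$ is open and nonempty, some $A_{sk}\cap V$ is nonmeagre, so $V$ meets $U_{sk}$. Therefore $N_s=U_s\setminus\bigcup_kU_{sk}$ is nowhere dense. A point of $U_\emptyset\setminus\bigcup_sN_s$ lies, for some $\sigma$, in all the sets $U_{\sigma|n}$. By (3.1) it lies in $A$. ∎

A set $H$ is *CS-closed* if it contains the sum of every convergent series $\sum t_nh_n$ with $h_n\in H$, $t_n\ge0$, and $\sum t_n=1$. Such sets are convex, and their translates and finite products are again CS-closed.

**Proposition 4.** *Let $X,Y$ be Banach spaces, $T:X\to Y$ a continuous linear map, and $H\subseteq X$ a set such that $T(H)$ is absorbing. Let $L$ be a linear functional on $Y$ with $L\circ T\le a$ on $H$, where $a:H\to\mathbb R$. Then $L$ is continuous in each of the following cases:*

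(a) *the sets $\{h\in H:a(h)\le m\}$, $m\in\mathbb N$, are weakly $\mathscr K$-analytic;*

(b) *$H$ is CS-closed and $a$ is Borel measurable on $H$.*

*Proof.* (a) The weakly $\mathscr K$-analytic sets $A_m=[0,m]\cdot T(\{a\le m\})$ cover $Y$, so one of them is nonmeagre. Since $L\le m^2$ on $A_m$, Lemmas 3 and 2 apply.

(b) Translating $H$ and $a$ by a point of $H\cap\ker T$, we may assume $0\in H$. Put $H_1=\{h\in H:\|h\|\le1\}$. As $X$ is complete,

$$\sum_{n\ge1} 2^{-n}t_nh_n\in H_1\qquad\text{whenever } h_n\in H_1,\ 0\le t_n\le1. \tag{3.2}$$

The set $S=T(H_1)$ is convex and absorbing, so by Baire's theorem $\overline S$ contains a ball $B(0,2r)$. Given $y_0\in B(0,r)$, choose $h_n\in H_1$ successively so that $y_n=2y_{n-1}-Th_n\in B(0,r)$. Then $y_0=T(\sum2^{-n}h_n)\in S$ by (3.2). Thus $S$ is a neighborhood of $0$, and it suffices to show that $L$ is bounded above on $S$.

Suppose instead that $L(Th_n)\ge4^n$ for some sequence $(h_n)$ in $H_1$. Define a continuous linear map

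$$R:l^\infty\to X,\qquad Rt=\sum_{n\ge1} 2^{-n}t_nh_n.$$

By (3.2), $R$ sends the open ball with centre $(\frac12,\frac12,\dots)$ and radius $\frac12$ into $H$. On this ball the linear functional $LTR$ has the Borel majorant $a\circ R$, so it is continuous by Lemma 2. But its value at the $n$th unit vector is at least $2^n$, a contradiction. ∎

## 4. Stability for $(\mathrm P)_F$

A pair $(C,D)$ *induces an open decomposition* of $E$ if $(C\cap U)-(D\cap U)$ is a neighborhood of $0$ whenever $U$ is.

**Theorem 5** (Noll [11, Theorem 5]). *Let $E,F,\phi,\psi$ be as in Section 2. If*

$$(\mathrm R)_F\qquad D(\phi)-D(\psi)\ \text{ is absorbing},$$

*then $(\mathrm P)_F$ is algebraically stable. It is topologically stable if one of the following holds, where $g$ ranges over all positive elements of $F'$.*

(1) *For each $g$ there is $\bar x\in D(\phi)\cap D(\psi)$ at which $g\circ\phi$ and $-g\circ\psi$ are upper semicontinuous relative to their domains, and for which $(D(\phi)-\bar x,\,D(\psi)-\bar x)$ induces an open decomposition of $E$.*

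(2) *$E$ is a separable Banach space, and there are analytic sets $C\subseteq D(\phi)$, $D\subseteq D(\psi)$ with $C-D$ absorbing such that, for each $g$, the functions $g\circ\phi$ on $C$ and $-g\circ\psi$ on $D$ have real-valued Borel majorants.*

(3) *$E$ is a Banach space, and there are CS-closed sets $C\subseteq D(\phi)$, $D\subseteq D(\psi)$ with $C-D$ absorbing and with Borel majorants as in* (2).

(4) *$E$ is a Banach space, $(\mathrm R)_F$ holds, and for each $g$ all the sets $\{g\circ\phi\le\alpha\}$ and $\{g\circ\psi\ge\beta\}$, $\alpha,\beta\in\mathbb R$, are weakly $\mathscr K$-analytic.*

*Proof.* Each of (1)–(4) implies $(\mathrm R)_F$, which in turn gives $D(\phi)\cap D(\psi)\neq\emptyset$. If $v_F=-\infty$, then $f=0$ gives equality in (2.1). So let $v_F\in F$, and apply Lemma 1 to

$$K=\{(x-y,u):x\in D(\phi),\ y\in D(\psi),\ u\ge\phi(x)-\psi(y)-v_F\}.$$

We obtain a linear $f:E\to F$ with

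$$f(x-y)\le\phi(x)-\psi(y)-v_F\qquad(x\in D(\phi),\ y\in D(\psi)). \tag{4.1}$$

Separating $x$ from $y$ gives $\phi^*(f)+v_F\le\psi^*(f)$, with both transforms finite. This proves algebraic stability.

It remains to show that $L=g\circ f$ is continuous for each positive $g\in F'$. With $c=-g(v_F)$, inequality (4.1) yields

$$L(x-y)\le g(\phi(x))-g(\psi(y))+c. \tag{4.2}$$

In case (1), there is a neighborhood $U$ of $0$ such that the right side of (4.2) is bounded above for $x\in D(\phi)\cap(\bar x+U)$ and $y\in D(\psi)\cap(\bar x+U)$. The differences $x-y$ fill a neighborhood of $0$, so $L$ is continuous.

In the other cases we use Proposition 4 with $X=E\times E$, $Y=E$, and $T(x,y)=x-y$.

In cases (2) and (3), let $a_1,a_2$ be the given majorants, and take

$$H=C\times D,\qquad a(x,y)=a_1(x)+a_2(y)+c.$$

In case (2) the sets $\{a\le m\}$ are relatively Borel in the analytic set $H$, so part (a) applies. In case (3) the set $H$ is CS-closed, so part (b) applies.

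In case (4), take

$$H=D(\phi)\times D(\psi),\qquad a(x,y)=2\max\{g(\phi(x)),-g(\psi(y))\}+c.$$

Each set $\{a\le m\}$ is a product of two of the given level sets, so part (a) applies. ∎

## 5. Stability for $(\mathrm P)_B$ and $(\mathrm P)_L$

The same tools handle the other two forms of duality in [11], with no translation into a Fenchel problem.

Let $Y$ be normed and $\Phi:E\times Y\to F\cup\{\infty\}$ convex. The problem $(\mathrm P)_B$ has value $v_B=\inf_x\Phi(x,0)$. Its dual objective is $\inf_{x,y}(\Phi(x,y)-f(y))$, for linear $f:Y\to F$.

Let $G$ be an ordered normed space and $\chi:E\to G\cup\{\infty\}$ convex. The problem $(\mathrm P)_L$ has value $v_L=\inf\{\phi(x):\chi(x)\le0\}$. Its dual objective is the infimum of $\phi+f\circ\chi$ over $D(\phi)\cap D(\chi)$, for positive linear $f:G\to F$.

In both cases the dual objective is at most the primal value, and stability is defined as in Section 2.

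**Theorem 6.** (i) *If the projection of $D(\Phi)$ onto $Y$ is absorbing, then $(\mathrm P)_B$ is algebraically stable. It is topologically stable if, moreover, $E,F,Y$ are Banach spaces and $\operatorname{Epi}\Phi$ is CS-closed or weakly $\mathscr K$-analytic.*

(ii) *If for each $y\in G$ there are $\lambda>0$ and $x\in D(\phi)$ with $\chi(x)\le\lambda y$, then $(\mathrm P)_L$ is algebraically stable. It is topologically stable if, moreover, $E,F,G$ are Banach spaces and $\operatorname{Epi}\phi$, $\operatorname{Epi}\chi$ are both CS-closed or both weakly $\mathscr K$-analytic.*

*Proof.* As before, we may assume that the primal value lies in $F$.

(i) Lemma 1, applied to $\{(y,u-v_B):(x,y,u)\in\operatorname{Epi}\Phi\text{ for some }x\}$, gives a linear $f$ with $f(y)\le\Phi(x,y)-v_B$. This is algebraic stability. For the continuity of $g\circ f$, $g\ge0$, use Proposition 4 with $H=\operatorname{Epi}\Phi$, $T(x,y,u)=y$, and the weakly continuous function $a(x,y,u)=g(u-v_B)$.

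(ii) Put $\Phi(x,y)=\phi(x)$ if $\chi(x)\le y$, and $\Phi(x,y)=\infty$ otherwise. Then

$$\operatorname{Epi}\Phi=\{(x,y,u):(x,u)\in\operatorname{Epi}\phi,\ (x,y)\in\operatorname{Epi}\chi\}$$

is a copy of a relatively weakly closed subset of $\operatorname{Epi}\phi\times\operatorname{Epi}\chi$, cut out by a linear equation. It therefore inherits either property from the two epigraphs. By (i) there is a linear $f$, continuous under the additional hypotheses, with $f(y)\le\phi(x)-v_L$ whenever $\chi(x)\le y$. Fix $x\in D(\phi)\cap D(\chi)$ and $z\ge0$. Taking $y=\chi(x)+nz$, dividing by $n$, and letting $n\to\infty$ gives $f(z)\le0$. Taking $y=\chi(x)$ for arbitrary $x$ now shows that $-f$ is dual optimal. ∎

*Remarks.* (1) Borel sets in separable Banach spaces are analytic. So Theorem 6 contains the algebraic parts and cases (2), (3) of [11, Theorem 8], and the algebraic parts and cases (2)–(4) of [11, Theorem 10]. The remaining cases of those two theorems fail as printed. This does not affect Theorem 5.

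(2) Case (1) of Theorems 8 and 10 in [11] asks only that the projected domain be a neighborhood of $0$. Let $L$ be a discontinuous linear functional on a Banach space $Y$, and let $F=\mathbb R$. Take $\Phi(x,y)=L(y)$ for $(\mathrm P)_B$. For $(\mathrm P)_L$ take $E=G=Y$, $G_+=\{0\}$, $\chi=\mathrm{id}$, and $\phi=L$. In both problems the projected domain is $Y$ and the primal value is $0$, but every continuous $f$ has dual value $-\infty$.

(3) Case (4) of [11, Theorem 8] requires weakly $\mathscr K$-analytic level sets $\{\Phi\le z\}$, where Theorem 6 requires this of the epigraph. Keep $Y$ and $L$, let $\Gamma$ be a Hamel basis of $Y$, and let $J:Y\to l^2(\Gamma)$ be the coordinate map. Put $E=\{0\}$, $F=l^2(\Gamma)\times\mathbb R$, and $\Phi(0,y)=(|Jy|,L(y))$. The Hilbert lattice $F$ is weakly $\mathscr K$-analytic. Each level set lies in a subspace of countable dimension and meets finite-dimensional subspaces in closed sets, so it is $\sigma$-compact. Yet a dual solution satisfies $f\le\Phi(0,\cdot)$, which forces its last component to be $L$.

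## 6. Conclusion

Theorem 5 needs one application of the Hahn–Banach Theorem, followed by one continuity statement, Proposition 4. The convexity of $\phi$ and $-\psi$ serves only to produce the linear map in (4.1). After that, the topological hypotheses are applied to a single linear functional. In particular, when $v_F$ is finite, each of (1)–(4) makes every algebraic dual solution continuous, since every such solution satisfies (4.1).
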